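# Lower Bounds for Relaxed CQ Algorithms Based on Projection onto the Intersection of Stored Half-spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The relaxed CQ algorithm of Taddele and Sriwongsa seeks the minimum-norm solution of a split feasibility problem by shrinking with a factor $1-\sigma_t$ and projecting onto the two latest half-spaces. We bound the worst-case gain obtainable from the latest $p$ half-spaces, $2\le p\le\infty$, in real Hilbert spaces. Our instances have one smooth input constraint, with condition number at most $\kappa$, and inactive output constraints. The sequence $\{\sigma_t\}$ is either constant, or lies in $(0,1/2]$ and satisfies $0\le 1/\sigma_t-1/\sigma_{t-1}\le1$. A single half-space attains the local convergence factor $1-2/(\kappa+2)$. We prove that for $\kappa\ge1000$ no value of $p$, not even $p=\infty$, guarantees a factor below $1-1000/\kappa$. If $p=o(\kappa)$, the constant $1000$ can be replaced by $3+2\sqrt2+o(1)$, so the gain is asymptotically less than threefold. For two half-spaces and a constant parameter, it is asymptotically at most $3/2$.

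**Keywords:** Split feasibility problem; Half-space relaxation; Minimum-norm solution; Lower bound

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Let $F_j:H\to H_j$, $j=1,\dots,m$, be bounded linear operators between real Hilbert spaces, and let $C_i\subseteq H$ and $Q_j\subseteq H_j$ be closed convex sets. The multiple-sets split feasibility problem with multiple output sets (MSSFPMOS) asks for a point of
$$\Omega=\Big(\bigcap_{i=1}^nC_i\Big)\cap\Big(\bigcap_{j=1}^mF_j^{-1}(Q_j)\Big).\tag{1.1}$$
The case $n=m=1$ goes back to Censor and Elfving [4] and is usually solved by Byrne's CQ algorithm [3].

For a sublevel set $C=\{u:c(u)\le0\}$, Yang [17], following Fukushima [7], replaced $C$ at the iterate $u_t$ by the half-space
$$C^t=\{u:c(u_t)+\langle\xi_t,u-u_t\rangle\le0\},\qquad \xi_t\in\partial c(u_t).\tag{1.2}$$
Yu and Wang [18] proposed projecting onto $C^t\cap C^{t-1}$ instead. Taddele and Sriwongsa [15] extended this idea to (1.1) through the iteration
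$$u_{t+1}=\sum_{i=1}^n\alpha_i^tP_{C_i^t\cap C_i^{t-1}}\Big((1-\sigma_t)\Big(u_t-\tau_t\sum_{j=1}^m\beta_jF_j^*\big(I-P_{Q_j^t\cap Q_j^{t-1}}\big)F_ju_t\Big)\Big),\tag{1.3}$$
where $\alpha_i^t$ and $\beta_j$ are convex weights and $\tau_t$ is a self-adaptive stepsize. They proved strong convergence to $P_\Omega0$ when $\sigma_t\to0$ and $\sum_t\sigma_t=\infty$. They also attribute faster convergence to the second half-space. Their evidence is numerical, and one experiment uses the constant value $\sigma_t=1/2$.

Longer memories have been studied for related methods. Pang [14] proved superlinear convergence in finite dimensions, under regularity conditions, for a feasibility method storing sufficiently many half-spaces. Devanathan and Boyd [5] and Nesterov and Florea [13] observed large gains from stored linearizations, although their guarantees do not improve with the memory. Kuruzov et al. [10] obtained lower bounds for a different use of memory, namely exact minimization over subspaces. For smooth strongly convex problems with condition number $\kappa$, the general first-order lower bound has order only $\sqrt\kappa$ [12], whereas the gradient method needs order $\kappa$ steps. These results leave the following question open.

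**Question 1.1.** How much can (1.3) gain, in the worst case, from storing two, many, or all previous half-spaces, if $\sigma_t$ is also allowed to stay away from zero?

We answer this question up to a constant factor for one smooth constraint with condition number $\kappa$ and for regular sequences $\{\sigma_t\}$ (Definitions 2.3 and 2.4). Regular sequences include all constants and $1/(t+2)$. The benchmark is the local factor $1-2/(\kappa+2)$, attained with one half-space. Let $p\ge2$ be the number of stored half-spaces.

(1) For $\kappa\ge1000$ and every $p\le\infty$, the relative error can stay above $\kappa^{-1}(1-1000/\kappa)^t$ for all $t$. Thus memory does not improve the order $\kappa$.

(2) For constant $\sigma\le1/2$, the method can fail to converge whenever $\kappa\ge(3+2\sqrt2)(p+1/\sigma)$. For constant $\sigma>1/2$, it can fail whenever $\kappa\ge24(p+1)$.

(3) With $p=o(\kappa)$, the gain over one half-space is asymptotically at most $(3+2\sqrt2)/2<3$. With $p=2$ and constant $\sigma$, it is asymptotically at most $3/2$.

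Every example starts from a single point, with no half-spaces supplied in advance, and can be scaled so that this point is arbitrarily close to the solution.

Several ingredients are known. Smoothed maxima of affine functions are standard hard instances [6, 9, 11], as are tridiagonal chains [12]. Goujaud et al. [8] ruled out acceleration of the heavy-ball method by showing that each parameter choice is slow or cycles, and we use a similar dichotomy for short memories. To our knowledge, the bounds (1)–(3) are new.

Sect. 2 collects the tools. Sect. 3 states the algorithm and proves the lower bounds. Sect. 4 gives a sharper example for two half-spaces.

## 2. Preliminaries

Throughout, $P_D$ is the metric projection onto $D$, $\{e_s\}_{s\ge0}$ is the standard basis of $\ell^2$, and
$$\lambda_t=1-\sigma_t,\qquad \Theta=3+2\sqrt2 .$$

**Lemma 2.1.** (see [2]) *Let $D=\{u:\langle n_s,u\rangle\le d_s,\ s\in W\}$ be non-empty, with $W$ finite. Then $u=P_Dv$ if and only if $u\in D$ and $u=v-\sum_s\mu_sn_s$, where $\mu_s\ge0$ and $\langle n_s,u\rangle=d_s$ whenever $\mu_s>0$.*

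**Lemma 2.2.** (see [2]) *Let $\kappa>0$.*

*(1) If $h$ is convex and continuous, then $f(x)=\min_z\{h(z)+\frac\kappa2\|x-z\|^2\}$ is convex and has a $\kappa$-Lipschitz gradient. Moreover, $\nabla f(x)=g$ if and only if $g\in\partial h(x-g/\kappa)$, and then $f(x)=h(x-g/\kappa)+\|g\|^2/(2\kappa)$.*

*(2) If $c$ is convex and $\nabla c$ is $\kappa$-Lipschitz, then $I-\frac2\kappa\nabla c$ is nonexpansive.*

**Definition 2.3.** The class $\mathcal F_\kappa$ consists of the convex functions $c$ on real Hilbert spaces such that $\inf c<0<c(0)$ and $\nabla c$ is $L$-Lipschitz with
$$\frac{L\|u^*\|}{\|\nabla c(u^*)\|}\le\kappa,\qquad\text{where } C=\{c\le0\},\quad u^*=P_C0 .$$
We call this quotient the condition number. For a ball described by its usual quadratic function, it is the distance from the origin to the ball divided by the radius.

**Definition 2.4.** A sequence $\{\sigma_t\}\subset(0,1)$ is *regular* if it is constant, or if $\sigma_0\le1/2$ and $0\le1/\sigma_t-1/\sigma_{t-1}\le1$ for all $t\ge1$.

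For example, $a/(t+b)$ is regular when $a\ge1$ and $b\ge2a$. Every regular sequence satisfies
$$\lambda_t\sigma_{t-1}\le\sigma_t\le\sigma_{t-1}.\tag{2.1}$$

Our main instances have a common form. Take vectors $g_s$ in the unit ball of a Hilbert space $X$ and numbers $o_s\ge0$ such that
$$h(x):=\sup_s\{\langle g_s,x\rangle-o_s\}\ge0=h(0)\quad\text{for all }x.\tag{2.2}$$
Let $f$ be as in Lemma 2.2. For $\epsilon>0$, define $c$ on $H=\mathbb R\times X$ by
$$c(y,\epsilon x)=1-y+\epsilon^2f(x).\tag{2.3}$$
Put $a_s(x)=-\langle g_s,x\rangle$ and $E_s=o_s+\|g_s\|^2/(2\kappa)$. We say that $x$ has *type $s$* if the index $s$ attains the supremum defining $h(x-g_s/\kappa)$. Equivalently,
$$(a_j(x)+o_j)-(a_s(x)+o_s)\ge\langle g_s-g_j,g_s\rangle/\kappa\quad\text{for all }j.\tag{2.4}$$

**Lemma 2.5.** *The function (2.3) belongs to $\mathcal F_\kappa$, with $u^*=(1,0)$ and $C\subseteq\{y\ge1\}$. If $x$ has type $s$, then $\|x\|\ge\|g_s\|/\kappa$, and the half-space (1.2) at any point $(y,\epsilon x)$ is*
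$$\{(1-\epsilon^2\eta,\ \epsilon x'):a_s(x')+E_s\ge\eta\},$$
*with outer normal $(-1,\epsilon g_s)$.*

*Proof.* By (2.2), $f\ge0=f(0)$, so $\nabla f(0)=0$. Also $\nabla c(y,\epsilon x)=(-1,\epsilon\nabla f(x))$ is $\kappa$-Lipschitz on $H$. This gives the first assertion. If $x$ has type $s$, Lemma 2.2 yields $\nabla f(x)=g_s$ and $f(x)=\langle g_s,x\rangle-E_s$. These identify the half-space, and $\|g_s\|=\|\nabla f(x)-\nabla f(0)\|\le\kappa\|x\|$. ∎

## 3. The Algorithm and its lower bounds

Let $c\in\mathcal F_\kappa$. We study the following method.

> **Algorithm 1:** Projection onto the latest $p$ half-spaces
>
> **Step 0.** Choose $p\in\{1,2,\dots,\infty\}$, $\{\sigma_t\}\subset(0,1)$ and $u_0\in H$. Set $t=0$.
>
> **Step 1.** With $C^s$ as in (1.2) and $W_t=\{s\ge0:t-p<s\le t\}$, compute
> $$u_{t+1}=P_{\bigcap_{s\in W_t}C^s}\big((1-\sigma_t)u_t\big).$$
>
> **Step 2.** Increase $t$ by one and return to Step 1.

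**Remark 3.1.** For $p=2$, this is (1.3) with one input set, inactive output constraints, and $C^{-1}=H$.

For the affine constraint $c(y,x)=1-y$ on $\mathbb R^2$ and $u_0=(1,\epsilon)$, every $p$ gives
$$\|u_t-u^*\|=\lambda_0\cdots\lambda_{t-1}\|u_0-u^*\|.\tag{3.1}$$
Hence no sequence with $\sigma_t\to0$, regular or not, guarantees linear convergence. The issue is whether stored half-spaces make large values of $\sigma_t$ useful.

**Theorem 3.2.** *Let $2\le p\le\infty$, let $\{\sigma_t\}$ be regular with limit $\sigma$, and let $d>0$. In each of the following cases there are $c\in\mathcal F_\kappa$ and $u_0$, with $0<\|u_0-u^*\|\le d\|u^*\|$, for which Algorithm 1 behaves as stated.*

*(1) Suppose that either $0<\sigma\le1/2$ and $\kappa\ge\Theta(p+1/\sigma)$, or $\sigma>1/2$ and $\kappa\ge24(p+1)$. Then no weak cluster point of $\{u_t\}$ lies in $C$.*

*(2) Suppose that $\kappa\ge1000$. Then*
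$$\|u_t-u^*\|\ge\frac1\kappa\Big(1-\frac{1000}\kappa\Big)^t\|u_0-u^*\|\quad\text{for all }t\ge0.$$

*Proof.* We use functions of the form (2.3) and write $u_t=(1-\epsilon^2\eta_t,\ \epsilon x_t)$. Suppose that every $x_s$, $s\in W_t$, has a type, and index the stored half-spaces by these types. By Lemmas 2.1 and 2.5, $u_{t+1}$ is characterized by the existence of multipliers $\mu_s\ge0$, $s\in W_t$, such that
$$x_{t+1}=\lambda_tx_t-\sum_s\mu_sg_s,\qquad \sum_s\mu_s=\sigma_t-\epsilon^2(\eta_{t+1}-\lambda_t\eta_t),\tag{3.2}$$
$$a_s(x_{t+1})+E_s\ge\eta_{t+1}\quad(s\in W_t),\quad\text{with equality if }\mu_s>0.\tag{3.3}$$
We give three constructions and then combine them. In each, $\epsilon$ may be arbitrarily small.

**Construction 1: short memory and $\sigma_0\le1/2$.** Let $1\le N\le\infty$, and assume that $\kappa\ge\Theta(p+1/\sigma_t)$ for all $t<N$. We arrange that $x_t$ has type $t$ for every integer $t\le N$.

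Put $r=\sqrt2-1$, so that $(1+r)/(1-r)=1/r$ and $1-2r=r^2=1/\Theta$. In $X=\ell^2$, take
$$g_s=\sqrt{1-r^2}\sum_{j\ge0}(-r)^je_{s+j},\qquad o_s=0 .$$
Then $\langle g_s,g_j\rangle=(-r)^{|s-j|}$ and $E_s=1/(2\kappa)$. Since $g_s$ converges weakly to zero, (2.2) holds.

For $s\ge1$, the vector $w_s=(g_s+rg_{s-1})/(1-r)$ satisfies
$$\langle w_s,g_j\rangle=0\quad(j<s),\qquad\langle w_s,g_j\rangle=(1+r)(-r)^{j-s}\quad(j\ge s).\tag{3.4}$$
Summing a geometric series shows that $\xi_{k,t}=g_k+\sum_{s=k+1}^tw_s$ satisfies
$$\langle\xi_{k,t},g_j\rangle=1\quad(k\le j\le t),\qquad\langle\xi_{k,t},g_j\rangle=(-r)^{k-j}\quad(j<k).\tag{3.5}$$

*A scalar sequence.* Let $\epsilon\le1/2$ and $\zeta=1-\epsilon^2/(2\kappa)$. For $t\ge1$, put $M_t=|W_t|-1+r(1+\epsilon^2)\in(1,p]$. Define
$$\ell_1=\zeta r\sigma_0,\qquad \delta_t=\frac{\zeta r\sigma_t-\lambda_t\ell_t}{M_t},\qquad\ell_{t+1}=\lambda_t\ell_t+\delta_t.\tag{3.6}$$
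Induction using (2.1) gives $\delta_t\ge0$ and $\ell_{t+1}\le\zeta r\sigma_t$.

The map $\ell_t\mapsto\ell_{t+1}$ is affine with slope in $(0,1)$, and its fixed point is
$$\bar\ell_t=\frac{\zeta r}{M_t-1+1/\sigma_t}.$$
These fixed points are nonincreasing, and $\ell_1\ge\bar\ell_1$. Hence $\bar\ell_t\le\ell_{t+1}\le\ell_t$ for $t\ge1$. In particular, $\ell_{t+1}\ge\zeta r/(p-1+1/\sigma_t)$ for all $t\ge0$. Since $\kappa\zeta r^2\ge\kappa/\Theta-1$, we obtain
$$\kappa r\ell_{t+1}\ge1\qquad(t<N).\tag{3.7}$$

*The iterates.* Set $\eta_0=0$, and $\eta_t=\ell_t+1/(2\kappa)$ for $1\le t\le N$. Choose
$$x_0=\chi g_0,\qquad \chi=(\sigma_0-\epsilon^2\eta_1-\ell_1)/\lambda_0.$$
We have $1/\kappa\le r^2\sigma_0$, and therefore $\eta_1\le\sigma_0/2$ and $1/\kappa\le\chi\le1$. Thus $x_0$ has type $0$. Conditions (3.2)–(3.3) hold with $x_1=-\ell_1g_0$.

We prove inductively that, for $t<N$,
$$x_{t+1}\in\operatorname{span}\{g_0,\dots,g_t\},\qquad a_j(x_{t+1})=\ell_{t+1}\quad(j\in W_t),\tag{3.8}$$
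and that $x_{t+1}$ has type $t+1$.

Statement (3.8) holds for $t=0$. For $t\ge1$, let $k=\min W_t<t$ and put
$$v_t=\delta_t\xi_{k,t}+\lambda_t\ell_tw_t,\qquad x_{t+1}=\lambda_tx_t-v_t.$$
By the induction hypothesis and (3.4), $a_j(x_t)=\ell_t$ for $k\le j<t$, and $a_t(x_t)=-r\ell_t$. So (3.4)–(3.5) give (3.8). The vector $v_t$ is a nonnegative combination of $g_k,\dots,g_t$. By (3.6), its coefficients sum to
$$\delta_t\Big(1+\frac{|W_t|-1}{r}\Big)+\frac{\lambda_t\ell_t}{r}=\zeta\sigma_t-\epsilon^2\delta_t=\sigma_t-\epsilon^2(\eta_{t+1}-\lambda_t\eta_t).$$
Thus (3.2)–(3.3) hold, and we have identified the next iterate.

*The type of $x_{t+1}$.* Write $a_j=a_j(x_{t+1})$. We claim that
$$a_j\ge r^{t+2-j}\ell_{t+1}\qquad(0\le j\le t).\tag{3.9}$$
This is clear for $j\in W_t$. Other indices occur only when $k=t-p+1\ge1$. In that case, put $\gamma_j=(a_j+ra_{j+1})/(1+r)$ for $j\le k$.

The same expression evaluated at $x_{j+p}$ equals $\ell_{j+p}$. By (3.4)–(3.5), $v_i$ is orthogonal to $g_j+rg_{j+1}$ for $i\ge j+p$. Therefore
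$$\gamma_k=\ell_{t+1},\qquad\gamma_j=\ell_{j+p}\lambda_{j+p}\cdots\lambda_t\ge\gamma_{j+1}/2\quad(j<k).$$
Starting from $a_k=\gamma_k$, downward induction in $a_j=(1+r)\gamma_j-ra_{j+1}$ gives
$$(1+r)(1-2r)\gamma_j\le a_j\le(1+r)\gamma_j.$$
Hence $a_j\ge r^22^{j-k}\ell_{t+1}\ge r^{2+k-j}\ell_{t+1}$, which proves (3.9).

Let $z=x_{t+1}-g_{t+1}/\kappa$. By (3.7), $\langle g_{t+1},z\rangle=r\ell_{t+1}-1/\kappa\ge0$. For $j>t+1$, we have $\langle g_j,z\rangle=(-r)^{j-t-1}\langle g_{t+1},z\rangle$. For $j\le t$, (3.7) and (3.9) give
$$\langle g_j,z\rangle\le-a_j+r^{t+1-j}/\kappa\le0.$$
Thus $x_{t+1}$ has type $t+1$, completing the induction. We also record that the coefficient of $-g_t$ in $x_{t+1}$ is at least $\ell_{t+1}\ge2/\kappa$.

**Construction 2: short memory and constant $\sigma>1/2$.** Assume $\kappa\ge24(p+1)$, and put $\lambda=1-\sigma$. We arrange that $x_t$ has type $t\bmod(p+1)$ for all $t$.

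Let $G$ be the tridiagonal matrix indexed by $0,\dots,p$, with diagonal entries $1$ and neighbouring entries $-1/8$. Its eigenvalues are at least $3/4$. The Neumann series shows that every principal submatrix $G_W$ satisfies, entrywise,
$$G_W^{-1}\ge I,\qquad G_W^{-1}\mathbf 1\le\tfrac43\mathbf 1.\tag{3.10}$$

Put $\omega=1/(\mathbf 1^TG^{-1}\mathbf 1)\le1/3$. By the Cauchy–Schwarz inequality, $G-\omega\mathbf 1\mathbf 1^T$ is positive semidefinite. Its kernel is spanned by the positive vector $G^{-1}\mathbf 1$. It is therefore the Gram matrix of the vertices $g_0,\dots,g_p$ of a simplex in $\mathbb R^p$ containing $0$. Take $o_s=0$. Then (2.2) holds, and every $E_s$ equals $E=(1-\omega)/(2\kappa)$.

Let $D_j^t=\eta_t-E-a_j(x_t)$, and extend $\mu$ by zero outside $W_t$. With
$$\delta=\eta_{t+1}-\lambda\eta_t-\sigma E+\omega\mathbf 1^T\mu,$$
equations (3.2) become
$$D_j^{t+1}=\lambda D_j^t+\delta-(G\mu)_j,\qquad \mathbf 1^T\mu+\epsilon'\delta=\sigma',\tag{3.11}$$
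where $\epsilon'=\epsilon^2/(1-\epsilon^2\omega)$ and $\sigma'=\sigma(1-\epsilon^2E)/(1-\epsilon^2\omega)$. Take $\epsilon\le1$ so small that $\epsilon'\le1$ and $\sigma'\ge1/2$.

Write $i=t\bmod(p+1)$. We maintain the following properties:

- $D_j^t=0$ for $j\in W_t\setminus\{i\}$;
- $D_j^t$ has a common value $D'\ge0$ for $j\notin W_t$;
- $D'+\frac9{8\kappa}\le D_i^t\le\frac98\sigma'$.

By (2.4), they imply that $x_t$ has type $i$.

To start, choose $x_0$ with $\langle g_0-g_j,x_0\rangle=2/\kappa$ for all $j\ge1$, and choose $\eta_0$ so that $D_j^0=0$ for these $j$. Writing $x_0=\sum_sb_sg_s$ with $\sum_sb_s=0$ gives $\frac34b_0^2\le\|x_0\|^2=2b_0/\kappa$. Hence $\|x_0\|\le3/\kappa$, $|\eta_0|\le4/\kappa$, and $\|u_0-u^*\|\le\epsilon/2$.

For the induction step, take
$$\mu=G_{W_t}^{-1}(\delta\mathbf 1+\lambda D_i^te_i),$$
with $\delta$ determined by the second equation in (3.11). By (3.10), the term containing $D_i^t$ contributes at most $\frac12\cdot\frac98\cdot\frac43\sigma'=\frac34\sigma'$ to $\mathbf 1^T\mu$. It follows that $\mu\ge0$ and
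$$\delta\ge\frac{3\sigma'}{16(p+1)},\qquad\mu_i\ge\delta+\lambda D_i^t\ge\frac{3\sigma'}{4(p+1)}.$$
In particular, both $\delta$ and $\mu_i/8$ are at least $9/(8\kappa)$. Since $D_j^{t+1}=0$ on $W_t$, condition (3.3) holds. For $j\notin W_t$,
$$D_j^{t+1}=\lambda D'+\delta+\tfrac18(\mu_{j-1}+\mu_{j+1})\le\mu_i+\tfrac18\mathbf 1^T\mu\le\tfrac98\sigma',$$
where $\mu_{-1}=\mu_{p+1}=0$.

If $t\le p-2$, these values equal $\lambda D'+\delta$ for $j\ge t+2$, and the value at $j=t+1$ is larger by $\mu_i/8$. If $t\ge p-1$, the next type is the only index outside $W_t$. Its value is at least $\delta$, and all other values are zero. In both cases the three properties persist.

Consequently $\|u_t-u^*\|\ge\epsilon/(2\kappa)$ for all $t$. Also, all $D_j^t$ are nonnegative, and a convex combination of the $a_j(x_t)$ vanishes. Hence $\eta_t\ge E>0$.

**Construction 3: long or unlimited memory.** Let $T\ge2$ be an integer, and let $1\le N\le\infty$. Assume that
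$$\kappa\ge500T,\qquad p\ge7T,\qquad\sigma_t\ge1/T\quad(t<N).$$
We again arrange that $x_t$ has type $t$ for every integer $t\le N$.

Put $\theta=1-1/T$. Choose $g_s\in\ell^2$ with
$$\|g_s\|^2=\theta^s,\qquad\langle g_s,g_{s+1}\rangle=-\theta^{s+1}/8,\qquad\langle g_s,g_j\rangle=0\quad(|s-j|\ge2).$$
Such vectors exist because the prescribed Gram matrix of the normalized vectors is a bounded operator bounded below by $3/4$. Take $o_s=o\theta^s$, where $o=1/(100T)$. Then (2.2) holds, and $E_s=E\theta^s$ with $E\le0.011/T$.

Let $\epsilon^2\le1/\kappa$, $\eta_0=0$, and $x_0=(o+1/\kappa)g_0$. This point has type $0$.

We first run the algorithm with $p=\infty$. We prove inductively that, for $t<N$, we have $x_{t+1}=-\sum_{s\le t}b_s^tg_s$ with
$$b_s^t\ge0,\qquad\sum_sb_s^t\le1,\qquad b_t^t\le2\sigma_t,\qquad\eta_{t+1}\ge\frac{\theta^t}{5T},\tag{3.12}$$
and that $x_{t+1}$ has type $t+1$. Taking missing coefficients to be zero, we have
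$$a_s(x_{t+1})=\theta^s\big(b_s^t-\tfrac18b_{s-1}^t-\tfrac\theta8b_{s+1}^t\big).\tag{3.13}$$

*Proof of (3.12).* For $t=0$, conditions (3.2)–(3.3) are solved by
$$(1+\epsilon^2)\eta_1=\sigma_0-\lambda_0(o+1/\kappa)+E,\qquad b_0^0=\eta_1-E,$$
and (3.12) follows.

Let $t\ge1$, and suppose that $\eta_{t+1}<\theta^t/(5T)$. Then
$$\delta:=\eta_{t+1}-\lambda_t\eta_t\le\frac{\sigma_t\theta^t}{5T},$$
so (3.2) gives $\sum_s\mu_s\ge0.9\sigma_t$. Put $v=\sum_s\mu_sg_s$. If $s<t$ and $\mu_s>0$, condition (3.3) at two consecutive steps yields
$$\langle v,g_s\rangle=a_s(x_{t+1})-\lambda_ta_s(x_t)\le\delta.$$
If $\mu_t>0$, then (2.1) and the induction hypothesis yield
$$\theta^{-t}\langle v,g_t\rangle\le\frac1{5T}+\frac{\lambda_tb_{t-1}^{t-1}}8\le\frac{\sigma_t}5+\frac{\sigma_t}4.$$
Since $\sum_{j\ge1}\theta^j\le T$, we arrive at the contradiction
$$0.675\,\sigma_t\le\frac34\sum_s\mu_s\le\sum_{s:\mu_s>0}\theta^{-s}\langle v,g_s\rangle\le0.65\,\sigma_t.$$
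This proves the last inequality in (3.12).

Nonnegativity of the coefficients follows from (3.2). Their sum obeys the same recursion as the first coordinate of the iterate, and starts below it. Thus $\sum_sb_s^t\le1-\epsilon^2\eta_{t+1}\le1$. Finally, (3.3) and (3.13) give $\eta_t\le1+E\le2$. Hence $b_t^t=\mu_t\le\sigma_t+2\epsilon^2\le2\sigma_t$.

*Upper estimates.* By (3.3) and (3.13), $b_s^t\ge\theta^{-s}\eta_{t+1}-E$. Sum this over the latest $T$ indices and use $\sum_{j<T}\theta^j\ge T/2$. We obtain
$$\eta_{t+1}\le3\theta^t/T\qquad(t\ge T).\tag{3.14}$$

Put $B_t=\max_s\theta^sb_s^t$ and $\Delta_t=\eta_{t+1}-E_t$. Then $B_0=\Delta_0$ and $\Delta_t\le2\sigma_t\theta^t$. For $t\ge1$, consider an index $s$ attaining $B_t$. If $\mu_s=0$, then $B_t\le\lambda_tB_{t-1}$. Otherwise, (3.3) and (3.13) give $\frac34B_t\le\eta_{t+1}-E_s\le\Delta_t$. Consequently
$$B_t\le\frac43\max_{k\le t}\ \Delta_k\lambda_{k+1}\cdots\lambda_t.\tag{3.15}$$

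Suppose that $t\ge2T$. Since $\lambda_i\le\theta$ for $i\le t$, the indices $k\ge T$ contribute at most $4\theta^t/T$ in (3.15). For $k<T$, consider the $T$ numbers
$$\sigma_j\lambda_{j+1}\cdots\lambda_{k+T-1},\qquad k\le j\le k+T-1.$$
They are nondecreasing by (2.1), and their sum telescopes to at most $1$. The first is therefore at most $1/T$. So these indices contribute at most $\frac83\theta^{t-T+1}/T\le8\theta^t/T$, where we used $\theta^{T-1}\ge e^{-1}$. By (3.13),
$$a_s(x_{t+1})\ge-B_t/4\ge-2\theta^t/T\qquad(t\ge2T).\tag{3.16}$$

*The type of $x_{t+1}$.* We claim that $a_s(x_{t+1})+o_s\ge0$ for every $s\ne t+1$. This is immediate for $s\ge t+2$. If $s\le t$ and $\theta^s\le200\theta^t$, then
$$a_s(x_{t+1})+o_s\ge\eta_{t+1}-\frac{\theta^s}{2\kappa}\ge\theta^t\Big(\frac1{5T}-\frac{100}\kappa\Big)\ge0.$$
If $\theta^s>200\theta^t$, then $t\ge2T$ because $\theta^{-T}\le4$. The claim now follows from (3.16) and $o_s\ge2\theta^t/T$.

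On the other hand, $b_t^t\ge1/(5T)-E\ge0.189/T$, so
$$-a_{t+1}(x_{t+1})-o_{t+1}=\theta^{t+1}\Big(\frac{b_t^t}8-o\Big)\ge\frac{9\theta^{t+1}}{8\kappa}.$$
This proves (2.4) and completes the induction. Again, $b_t^t\ge2/\kappa$.

*Finite memory.* If $t-s\ge7T$, then $\theta^s\ge e^7\theta^t>500\theta^t$. By (3.14) and (3.16),
$$a_s(x_{t+1})+E_s>3\theta^t/T\ge\eta_{t+1},$$
so $\mu_s=0$. Hence every $p\ge7T$ produces the same iterates for $t\le N$.

**Proof of (1).** Use Construction 1 with $N=\infty$ if $\sigma\le1/2$, and Construction 2 otherwise. In both cases $\inf_{t\ge1}\eta_t>0$. Every weak cluster point therefore has first coordinate less than $1$ and lies outside $C$.

**Proof of (2).** Put $T=\lfloor\kappa/500\rfloor$ and $\theta=1-1/T\ge1-1000/\kappa$. Let $N\le\infty$ be the number of indices with $\sigma_t\ge1/T$.

If $N=0$, apply (3.1). If $p<7T$ and $\sigma>1/2$, then $24(p+1)\le\kappa$, and Construction 2 gives the result.

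In the remaining cases, use Construction 3 if $p\ge7T$, and Construction 1 if $p<7T$. The latter applies because $\Theta(p+T)\le\kappa$. In both constructions $\|u_0-u^*\|\le\epsilon$, and Lemma 2.5 gives
$$\|x_t\|\ge\|g_t\|/\kappa\ge\theta^t/\kappa\qquad(t\le N).$$

It remains to treat $t>N$ when $N$ is finite. Let $z$ be the component of $-g_{N-1}$ orthogonal to the closed span of all the other $g_s$. In both constructions, the Gram matrix of the normalized vectors is bounded below by $1/4$. For Construction 1, this follows from its Toeplitz symbol $(1-r^2)/|1+re^{\mathrm i\phi}|^2\ge r$. Thus $\|z\|\ge\|g_{N-1}\|/2$. The coefficient of $-g_{N-1}$ in $x_N$ is at least $2/\kappa$, so $\langle z,x_N\rangle\ge2\|z\|^2/\kappa$.

Since $\langle z,g_s\rangle\le0$ for all $s$, we have $h(x+z)\le h(x)$ for all $x$. By Lemma 2.2, $\langle z,\nabla f(x)\rangle\le0$ everywhere. Lemma 2.1 then gives $\langle z,x_{t+1}\rangle\ge\lambda_t\langle z,x_t\rangle$, whether or not the iterates have types. As $\lambda_t>\theta$ for $t\ge N$,
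$$\|x_t\|\ge\theta^{t-N}\|g_{N-1}\|/\kappa\ge\theta^t/\kappa.$$
Together with $\|u_t-u^*\|\ge\epsilon\|x_t\|$, this proves (2). ∎

The benchmark for one half-space follows from a standard argument. Compare [16, Theorem 4.1] for twice differentiable problems.

**Proposition 3.3.** *Let $c\in\mathcal F_\kappa$, $p=1$, and $\sigma_t=\sigma=2/(\kappa+2)$. There is $d>0$, depending only on $\kappa$, such that $\|u_t-u^*\|\le d\|u^*\|$ implies*
$$\|u_{t+1}-u^*\|\le\Big(1-\frac2{\kappa+2}\Big)\|u_t-u^*\|+\kappa\frac{\|u_t-u^*\|^2}{\|u^*\|}.$$

*Proof.* After rescaling the variable and the function, we may assume that $\|u^*\|=1$, $\nabla c(u^*)=-u^*$, and $\nabla c$ is $\kappa$-Lipschitz. Write $e=u_t-u^*$ and $g=\nabla c(u_t)$. For small $d$, we have $\|g\|\ge1/2$ and $c(u_t)-\sigma\langle g,u_t\rangle>0$. Thus $u_{t+1}$ lies on the boundary of $C^t$, and for some $\mu$,
$$u_{t+1}-u^*=(1-\sigma)\Big(e-\frac2\kappa\big(g-\nabla c(u^*)\big)\Big)+(\sigma-\mu)g.$$
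By Lemma 2.2(2), the component orthogonal to $g$ has norm at most $(1-\sigma)\|e\|$. Moreover,
$$0\le\langle g,u_{t+1}-u^*\rangle=\langle g,e\rangle-c(u_t)\le\tfrac\kappa2\|e\|^2,$$
so the component along $g$ has norm at most $\kappa\|e\|^2$. ∎

### 3.1. Corollaries

Define the best guaranteed local convergence factor of Algorithm 1 by
$$R_p(\kappa)=\inf_{\{\sigma_t\}\text{ regular}}\ \lim_{d\downarrow0}\ \sup_{\substack{c\in\mathcal F_\kappa\\ \|u_0-u^*\|\le d\|u^*\|}}\ \limsup_{t\to\infty}\|u_t-u^*\|^{1/t}.$$

**Corollary 3.4.** *We have $R_1(\kappa)\le1-2/(\kappa+2)$. For $p\ge2$,*
$$R_p(\kappa)\ge1-\frac{\Theta}{\kappa-\Theta p}\quad\text{if }\kappa\ge24(p+1),$$
$$R_p(\kappa)\ge1-\frac{1000}\kappa\quad\text{if }\kappa\ge1000,\text{ including }p=\infty.$$
*In particular, if $p=o(\kappa)$, then*
$$\limsup_{\kappa\to\infty}\frac{\log R_p(\kappa)}{\log R_1(\kappa)}\le\frac{3+2\sqrt2}2<3.$$

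*Proof.* The upper bound follows from Proposition 3.3, and the second lower bound from Theorem 3.2(2). For the first lower bound, let $\sigma=\lim_t\sigma_t$. If $\sigma\ge\Theta/(\kappa-\Theta p)$, Theorem 3.2(1) shows that convergence to $u^*$ can fail. Otherwise, (3.1) gives the factor $1-\sigma$. ∎

The lower bounds carry over to the full iteration (1.3).

**Corollary 3.5.** *Let $n,m\ge1$. Under the hypotheses of Theorem 3.2, its conclusions hold for (1.3), with the latest $p$ half-spaces stored for every set, on an instance of (1.1) with $n$ smooth input constraints, $m$ smooth output constraints, and $P_\Omega0=u^*$. The instance does not depend on the weights $\alpha_i^t,\beta_j$ or the stepsizes $\tau_t$.*

*Proof.* Take the instance constructed above, with $\|u^*\|=1$ and $d\le1$. Use $c$ for every input constraint. Take any nonzero bounded operators $F_j$, and let $Q_j$ be the ball of radius $3\|F_j\|$ about the origin.

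The iterates of Algorithm 1 satisfy $\|u_{t+1}-u^*\|\le\lambda_t\|u_t-u^*\|+\sigma_t$, so $\|u_t\|\le2$. Hence $F_ju_t$ lies in $Q_j$, and in every half-space containing $Q_j$. The output term of (1.3) vanishes and its input projections coincide. By induction, the two methods generate the same sequence. ∎

**Remark 3.6.** We do not claim that the constants $\Theta$, $24$ and $1000$ are optimal. Constructions 1 and 3 are infinite-dimensional, so they do not exclude faster asymptotic convergence in a fixed dimension. The theorem also does not cover nonmonotone sequences $\{\sigma_t\}$. Some restriction of this kind is to be expected, since nonmonotone stepsizes accelerate even the gradient method [1].

## 4. An Example with Two Half-spaces

For the memory size used in [15], a periodic orbit in $\mathbb R^3$ gives a better constant.

**Example 4.1.** Let $p=2$ and $\sigma_t=\sigma$, where $3/(\kappa+1)<\sigma<1$. Put $\lambda=1-\sigma$. In (2.3), use three unit vectors $g_0,g_1,g_2\in\mathbb R^2$ with sum zero, take $o_s=0$, and read indices modulo $3$. Define $\chi$ and $\eta$ by
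$$(2+\lambda)\chi=\sigma(1-\epsilon^2\eta),\qquad\eta=\frac\chi2+\frac1{2\kappa}.$$
As $\epsilon\to0$, we have $\chi\to\sigma/(3-\sigma)>1/\kappa$. Fix $\epsilon$ small enough that $\chi\ge1/\kappa$, and put
$$\eta_t=\eta,\qquad x_0=\chi g_0+\frac\chi\lambda(g_0-g_2),\qquad x_t=\chi g_t\quad(t\ge1).$$

By (2.4), $x_t$ has type $t\bmod3$. Conditions (3.2)–(3.3) hold at $t=0$ with $\mu_0=(2+\lambda)\chi$. At every later step they hold with $\mu_t=(1+\lambda)\chi$ and $\mu_{t-1}=\chi$. Algorithm 1 therefore cycles through three infeasible points.

Thus a constant parameter can guarantee convergence on $\mathcal F_\kappa$ only if $\sigma\le3/(\kappa+1)$. By (3.1), the guaranteed factor is then at least $1-3/(\kappa+1)$. Compared with Proposition 3.3, the second half-space gains at most a factor $3/2$ as $\kappa\to\infty$. In particular, the value $\sigma=1/2$ used in [15, Example 4.2] can fail as soon as $\kappa>5$. This is consistent with the convergence theorem of [15], which assumes $\sigma_t\to0$.
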